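# Constant-Factor Scheduling for AoI at Query with a Fixed Number of Channels: Beyond the Whittle Index

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a pull-based wireless uplink in which $N$ nodes share $M$ unreliable channels and each node is queried according to an independent binary Markov chain. The goal is to minimize the long-run average age of information at query (QAoI). Liu and Chen proposed a Whittle index policy for this problem and found by simulation that it is close to Whittle's relaxation bound. We show that neither the policy nor the bound is within a constant factor of the optimum in general. For every fixed $M$, the policy can exceed the optimum by a factor $\Omega(N^{1/3})$, and the bound can fall below it by a factor $\Omega(\log N)$. We then give a randomized policy, computable in polynomial time, whose QAoI is within a factor polynomial in $M$ of the best causal policy. The factor does not depend on $N$, the success probabilities or the query statistics. No assumption on the load and no extra capacity are needed. The proof rests on new lower bounds for the congestion that the relaxation ignores. The constants are large and are not optimized.

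## I. Introduction

The age of information (AoI) measures how old the data held by a monitor is [2]. In pull-based systems the data is used only when a query arrives, and the natural metric is the age at those instants, called QAoI [3]. Single-source problems were studied in [3], [4]. Request-aware multiuser schedulers were proposed in [5], [6].

Zakeri et al. [7] considered several sources with binary Markov queries. Their exact linear program grows exponentially with the number of sources, and their low-complexity policy is assessed numerically against a relaxation. Liu and Chen [1] formulated the multiuser uplink problem studied here. They established a threshold structure and Whittle indexability, gave an efficient algorithm for the indices, and reported near-optimal performance in simulations.

These works leave open whether any efficient policy is provably close to optimal. Without queries, a simple randomized policy is within a factor 2 on one channel [8]. That guarantee is proved against a relaxation of the per-slot constraint, as are the restless-bandit guarantees of [9]. The asymptotic theory of the Whittle policy [10], [11] fixes the node types, lets $M$ grow in proportion to $N$, and requires an attractor condition. We know of no earlier guarantee for multiuser QAoI that is uniform in the number of nodes and their parameters.

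Our contributions are as follows.

- We give a polynomial-time algorithm that produces a policy within a factor polynomial in $M$ of optimal, for all parameters of the model in [1]. For one channel, or any fixed number of channels, this is a constant factor.
- We prove lower bounds that match the cost of this policy up to that factor, and so determine the order of the optimal QAoI.
- We show that, for every fixed $M$, the Whittle policy can lose a factor $\Omega(N^{1/3})$. The relaxation can be loose by a factor $\Omega(\log N)$ even for identical nodes and error-free channels, so comparison with it cannot certify a constant factor. The parameters in these examples scale with $N$, so the examples do not conflict with [11] or with the simulations in [1].

The difficulty is that a node with rare bursts of queries needs about one prompt update per burst. Slightly less capacity can increase its QAoI enormously. Such nodes behave like impatient customers in a queue that may be critically loaded.

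Several ideas are borrowed from that setting. In queues with abandonment, the Whittle policy is a rule of $c\mu/\theta$ type [12], [13], which can perform poorly near critical load [14]. This suggested our counterexample. Our policy uses a quantity of that type only to decide which bursts to skip, and orders the others by the $c\mu$ rule [15]. Its prices balance delay against the cost of freeing capacity, in the spirit of speed scaling [16].

**Notations:** $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. Node indices are dropped when one node is discussed.

## II. System Model and Problem Formulation

### A. Network Model

A base station (BS) serves $N$ nodes over $M<N$ channels in slots $t=1,2,\dots$. The query processes $q_i(t)\in\{0,1\}$ are independent stationary Markov chains. Chain $i$ moves from 0 to 1 with probability $\lambda_i\in(0,1)$ and from 1 to 0 with probability $\gamma_i\in(0,1)$.

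In slot $t$ the BS knows the query states of slots $0,\dots,t$ and all earlier transmission outcomes, and it schedules at most $M$ nodes. A scheduled node $i$ has a *delivery* with probability $p_i\in(0,1]$, independently of everything else. Its age starts at $D_i(1)=1$. It satisfies $D_i(t+1)=1$ after a delivery in slot $t$, and $D_i(t+1)=D_i(t)+1$ otherwise.

### B. Freshness Metric and the Whittle Approach

The cost of a causal, possibly randomized, policy $\pi$ is
$$J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E[D_i(t)q_i(t)],\tag{1}$$
and $J^*=\inf_\pi J^\pi$. This is $N$ times the objective of [1]. The relaxation bound $J^{\rm rel}$ is the same infimum when only the long-run average number of scheduled nodes must be at most $M$.

To define indices, [1] truncates the age at $D_m$ and charges $C$ per transmission. With $D^+=\min\{D+1,D_m\}$ and $q'$ the next query state, the single-node Bellman equation is
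$$g+h(D,q)=Dq+\mathbb E[h(D^+,q')\mid q]+\min\bigl\{0,\;C-p\,\mathbb E[h(D^+,q')-h(1,q')\mid q]\bigr\}.\tag{2}$$
The index $W(D,q)$ is the charge at which both actions are optimal in state $(D,q)$. We use no other property of it. The Whittle policy schedules $M$ nodes with the largest values of $W_i(\min\{D_i,D_m\},q_i)$.

### C. Main Results

**Theorem 1.** There are an absolute constant $c$ and an algorithm with the following property. Given $N$, $M$ and rational $p_i,\lambda_i,\gamma_i$, it computes in polynomial time a randomized causal policy $\pi$ with
$$J^\pi\le cM^c J^*.$$

*Proof.* See Section V. ∎

**Theorem 2.** For every $M$ there is $c_M>0$ such that the following hold.

(a) For infinitely many $N$, there is a network in which the Whittle policy, with any $D_m\ge N$ and any tie-breaking rule, has cost at least $c_MN^{1/3}J^*$.

(b) For all large $N$, there is a network of identical nodes with $p=1$ in which $J^*\ge c_M(\log N)J^{\rm rel}$.

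*Proof.* See Appendix F. ∎

## III. The Proposed Policy

Fix $K=C_0M$ and $\varepsilon=K^{-C_1}$, where first $C_0$ and then $C_1$ are sufficiently large absolute integers. We write $x\lesssim y$ if $x\le K^cy$ for an absolute constant $c$ that does not depend on $C_1$.

### A. Triggers, Critical Nodes and Slack

For each node put
$$s=1/p,\quad L=1/\lambda,\quad B=1/(\lambda+\gamma),\quad \bar q=\lambda B,\quad \rho=\lambda s.\tag{3}$$
Thus $\bar q$ is the probability of a query. For a set $\mathcal A$ of nodes, $\rho(\mathcal A)=\sum_{i\in\mathcal A}\rho_i$. A node is *bursty* if $B\ge2$ and $\bar q\le1/2$.

The chain of a bursty node can be driven by i.i.d. *marks*, one per slot:

- A *trigger* has probability $\lambda$ and sets $q(t)=1$.
- A *stop* has probability $\gamma$ and sets $q(t)=0$.
- A *blank* leaves the state unchanged.

The BS obtains such marks by sampling them conditionally on $(q(t-1),q(t))$. An *episode* runs from a trigger up to, but excluding, the next non-blank mark. Its length is geometric with mean $B$, and the episodes partition the query slots. The *gap* of a trigger is the time since the previous trigger, or since slot 0 for the first one.

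Given a base price $R>0$, the set of *critical* nodes is
$$\mathcal C=\{i:\ s_i+\lambda_iB_i^2\le R\rho_i\le B_i/K^5\}.\tag{4}$$
Critical nodes satisfy $B\ge K^5s$ and $\bar q\le K^{-5}$, so they are bursty. Informally, at price $R$ per transmission they should receive about one delivery per trigger.

For $z\ge0$ and $r>0$, define
$$x_i(z,r)=\rho_i\Bigl(z+\frac r{B_i}\Bigr),\qquad \delta(z,r)=(M-\rho(\mathcal C))^++\sum_{i\in\mathcal C}\rho_i\min\{1,x_i(z,r)\}.\tag{5}$$
Write $\delta(z)=\delta(z,R)$ and $\delta=\delta(0,R)>0$. The *slack* $\delta(z,r)$ measures the capacity left after setting aside triggers that cost less than $z$ per unit of work to delay, or less than $r$ per unit of work to skip. It is nondecreasing in both arguments, and $\delta(0,2r)\le2\delta(0,r)$.

Call $R$ *admissible* if $\rho(\mathcal C)\le M+\delta/K$. Since $x_i(0,R)\le K^{-5}$ on $\mathcal C$, admissibility implies
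$$\delta\le M,\qquad\rho(\mathcal C)\le2M,\qquad\delta(z,r)\le2M.\tag{6}$$

### B. Plans

For $i\in\mathcal C$ let
$$\Phi_i=s_i\int_0^{1/\rho_i}\frac{dz}{\delta(z)}.\tag{7}$$
The *queued* nodes are $\mathcal Q=\{i\in\mathcal C:\Phi_i\le R\}$. All others are *lottery* nodes. A *plan* consists of an admissible $R$ and one of the following modes for each lottery node. Each mode has a cost $u$ and a load $v$.

*Blind mode.* The parameter is a rate $b>0$. Put $u=\bar qs/b$ and $v=b$.

*Tracking mode.* The parameters are rates $b>0$, $\eta_1\in[\delta/K,M/K]$ and $\eta_2\in(0,M/K]$. Put $X_1=s$ and $X_2=\eta_2/\gamma$. For $k=1,2$, let $r_k$ be the least $r\in\{R,2R,4R,\dots\}$ with
$$H_k(r):=X_k\int_0^\infty\frac{\mathbf 1\{\delta(z,r)<K\eta_k\}}{\delta(z,r)}\,dz\le r.\tag{8}$$
It exists because $\delta(0,r)\ge M$ for large $r$. Put
$$u=\frac{\lambda s^2}{b\eta_1}+\frac{\bar qs}{\eta_2}+\lambda(r_1X_1+r_2X_2),\qquad v=b+\lambda(X_1+X_2).\tag{9}$$

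The plan is *feasible* if $\sum_{i\notin\mathcal Q}v_i\le\delta/K^2$. Its *value* is
$$U=R\delta+\sum_{i\in\mathcal Q}(\rho_i\Phi_i+\lambda_iB_i^2)+\sum_{i\notin\mathcal Q}u_i.\tag{10}$$

### C. Scheduling Rule

In each slot the BS performs five steps.

**1) Pulses.** A *burst* is a maximal run of query slots. When a burst of a tracking node begins, the node launches one *pulse* of each kind $k=1,2$, with rate $\eta_k$ and price $r_k$. The BS keeps a last-in-first-out stack for each kind, ordering simultaneous pushes by node index.

- A kind-1 pulse is pushed on stack 1. It is *active* whenever it is on top, until its own lottery ticket produces a delivery.
- A kind-2 pulse is active throughout its burst. It is pushed on stack 2 if $K\eta_2>\delta$.

Suppose a stacked pulse with rate $\eta$ and price $r$ was active for $G$ slots in total. It is removed after $\lceil K\eta G/\delta(0,r)\rceil$ further slots on top, called its *recovery slots*.

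**2) Lottery.** At most one ticket is drawn, and its owner gets one channel. Every lottery node has a background ticket of probability $b$. An active kind-1 pulse has a ticket of probability $\eta_1$. An active kind-2 pulse of node $i$ has a ticket of probability $\eta_{2,i}/(1+n_i(t))$, where
$$n_i(t)=\sum_{j\ne i,\ j\text{ tracking}}q_j(t)\theta_j,\qquad\theta_j=\min\{1,K\eta_{2,j}/\delta\}.$$

**3) Price.** Let $r(t)$ be the maximum of $R$ and the prices of all pulses that are active or on top of a stack.

**4) Admission.** A trigger of a queued node with gap $g$ is *skipped* if $g\le\min\{L,r(t)s/B\}$. Otherwise it creates a *job* of priority $\min\{g,L\}/s$.

**5) Service.** The BS selects one job per remaining channel, in decreasing priority. Ties favor newer jobs and then lower node indices. A node with selected jobs transmits once, and a delivery removes exactly its selected jobs.

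**Proposition 1.** For every feasible plan, this rule is well defined and has cost $J^\pi\lesssim U$.

*Proof.* See Appendix A. ∎

## IV. Lower Bounds for Arbitrary Policies

**Lemma 1.** For every policy $\pi$ with $J^\pi<\infty$, there is a randomized Markov policy with a two-sided stationary state process and cost $J\le J^\pi$. It uses only state-action pairs that $\pi$ uses with positive probability.

*Proof.* See Appendix B. ∎

Fix such a stationary process for the rest of this section. Let $a_i$ be the probability that node $i$ is scheduled in a slot, and put
$$c_i=\mathbb E[D_iq_i],\qquad\tau_i=s_i/a_i,\qquad\Delta_i=c_i/\bar q_i.$$
Deliveries occur at rate $1/\tau_i$, so
$$\Pr(D_i(t)\le y)\le y/\tau_i.\tag{11}$$
For a bursty node $j$, let $\Pr_j$ and $\mathbb E_j$ condition on a trigger of $j$ in slot 0. This does not change the law of the ages in slot 0. "The first $\ell$ slots" means slots $0,\dots,\lfloor\ell\rfloor-1$.

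Call a node *reactive* if it is bursty and $\tau>2^{12}\Delta$. Such a node is much fresher at queries than its delivery rate explains, so it must be served promptly after triggers.

**Lemma 2.** (a) A non-reactive node satisfies $\bar q\tau\le2^{12}c$.

(b) For a reactive node $j$, put $\ell=2^9B\Delta/\tau$ and $\kappa=\max\{1,2^{-14}B/\Delta\}$. With $\Pr_j$-probability at least $3/4$, it has a delivery in the first $\ell$ slots and at least $\kappa$ deliveries in the first $B/8$ slots. Moreover,
$$1\le\ell\le B/8,\qquad s\le4\ell/3,\qquad\kappa s\le B/6,\qquad\kappa\rho\le4a/3.$$

(c) A bursty node with $B\ge s$ and $a\le K^4\rho$ satisfies $s+\lambda B^2\lesssim c$.

*Proof.* See Appendix B. ∎

Next we account for the triggers of a bursty node. Define
$$w_i(z,t)=s_i\mathbf 1\{q_i(t)=1,\ D_i(t)>zs_i\},$$
$$f_i(t)=B_iD_i(t)q_i(t)\mathbf 1\{\text{the mark in slot }t+1\text{ is not blank}\}.$$
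Then $\int_0^\infty\mathbb Ew_i(z,t)\,dz=\mathbb Ef_i(t)=c_i$.

**Lemma 3.** Let $\nu_i$ and $S_i$ count the triggers and deliveries of a bursty node $i$ in slots $0,\dots,T-1$. For $z\ge0$ and $r>0$,
$$s_i\nu_i\le s_iS_i+w_i(z,T-1)+\frac1r\sum_{t=0}^{T-1}f_i(t)+e_i,\tag{12}$$
where $e_i\ge0$ and
$$\mathbb Ee_i\le s_i\,\mathbb E[\nu_i]\min\{1,\ x_i(z,r)(1+a_i/\rho_i)\}.\tag{13}$$
Inequality (13) also holds with any $\mathbb E_j$ in place of $\mathbb E$.

*Proof.* See Appendix C. ∎

Call a price $R$ *good* if $J\le\varepsilon R\delta$.

**Lemma 4.** (a) A good price is admissible and satisfies
$$\sum_{i\notin\mathcal C}a_i+\sum_{i\in\mathcal C}(a_i-\rho_i)^+\le2\delta.\tag{14}$$

(b) Some power of two $R$ is good and satisfies $R\delta\lesssim J/\varepsilon$.

*Proof.* See Appendix C. ∎

The main lower bound has two parts. The first measures congestion among critical nodes. The second measures the damage done to them when another node is served quickly.

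**Proposition 2.** Let $R$ be good.

(a) $\displaystyle\sum_{i\in\mathcal C:\ a_i\le K^4\rho_i}\rho_i\min\{R,\Phi_i\}\lesssim J$.

(b) Let $\mathcal J$ be a set of bursty nodes with $\rho_j\le\delta$, each given numbers $Y_j>0$, $\ell_j\ge1$ and $r_j\ge R$. Suppose that $\sum_{j\in\mathcal J}\lambda_jY_j\le4\delta$. Suppose also that, with $\Pr_j$-probability at least $3/4$, node $j$ has at least $Y_j/s_j$ deliveries in the first $\ell_j$ slots. Then
$$\sum_{j\in\mathcal J}\lambda_jY_j\min\Bigl\{r_j,\ Y_j\int_{\mathcal Z_j}\frac{dz}{\delta(z,r_j)}\Bigr\}\lesssim J,\tag{15}$$
where $\mathcal Z_j=\{z\ge0:\delta(z,r_j)\le Y_j/(2K^2\ell_j)\}$.

*Proof.* See Appendix D. ∎

## V. Algorithm to Compute the Plan

Let $P$ be a sufficiently large fixed polynomial in the input length.

**Algorithm 1.**

1. For each admissible $R=2^m$ with $|m|\le P$, compute $\mathcal Q$.
2. For each lottery node separately, choose the mode and rates that minimize $u+Rv/\varepsilon$. Use rates of the form $2^m\delta/K$ with $|m|\le P$, within the ranges of Section III-B.
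3. Among the feasible plans obtained, return one of least value $U$.

The function $\delta(\cdot,r)$ is piecewise linear with at most $N+1$ pieces, so (7) and (8) are elementary integrals. Rational upper estimates within a factor 2 can be computed in polynomial time. Using them in place of the exact values changes only numerical constants in the proofs.

**Proposition 3.** Algorithm 1 returns a feasible plan with $U\lesssim J^*/\varepsilon^2$.

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* The algorithm examines polynomially many prices and options. Propositions 1 and 3 give
$$J^*\le J^\pi\lesssim U\lesssim J^*/\varepsilon^2.$$
Both $K$ and $1/\varepsilon$ are bounded by fixed polynomials in $M$. ∎

The same inequalities show that $U$ estimates $J^*$ within a factor polynomial in $M$.

## VI. Conclusion

Multiuser QAoI scheduling with independent binary Markov queries admits a constant-factor approximation for every fixed number of channels. The Whittle policy does not achieve one, and Whittle's relaxation cannot certify one. Our constants are far too large to predict performance at practical network sizes. It remains open whether the factor can be made small, or independent of $M$.

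## References

[1] J. Liu and H. Chen, "Optimizing AoI at query in multiuser wireless uplink networks: A Whittle index approach," arXiv:2411.02108, 2024.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] F. Chiariotti et al., "Query age of information: Freshness in pull-based communication," *IEEE Trans. Commun.*, vol. 70, no. 3, 2022.

[4] M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, "Pull or wait: How to optimize query age of information," arXiv:2111.02309, 2021.

[5] B. Yin et al., "Only those requested count: Proactive scheduling policies for minimizing effective age-of-information," in *Proc. IEEE INFOCOM*, 2019.

[6] M. Ayik, E. T. Ceran, and E. Uysal, "Optimization of AoII and QAoII in multi-user links," arXiv:2305.00191, 2023.

[7] A. Zakeri, M. Moltafet, M. Leinonen, and M. Codreanu, "Query-age-optimal scheduling under sampling and transmission constraints," arXiv:2209.11689, 2022.

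[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[9] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[11] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[12] R. Atar, C. Giat, and N. Shimkin, "The $c\mu/\theta$ rule for many-server queues with abandonment," *Oper. Res.*, vol. 58, no. 5, 2010.

[13] I. M. Verloop, "Asymptotically optimal priority policies for indexable and nonindexable restless bandits," *Ann. Appl. Probab.*, vol. 26, 2016.

[14] B. Ata and E. Kasikaralar, "Dynamic scheduling of a multiclass queue in the Halfin-Whitt regime: A computational approach for high-dimensional problems," arXiv:2311.18128, 2023.

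[15] D. R. Cox and W. L. Smith, *Queues*. Methuen, 1961.

[16] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," in *Proc. ACM-SIAM SODA*, 2009.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

## Appendix A: Proof of Proposition 1

Write $\operatorname{avg}$ for an expectation averaged over slots $1,\dots,T$. All bounds are uniform in $T$. A burst or episode already in progress at the start has finite expected cost, and we ignore it.

For a pulse of either kind, $G$ is geometric with $\eta\,\mathbb EG=X$. Hence $\eta^2\mathbb EG^2\le2X^2$. Sums such as $\sum\lambda rX$ run over tracking nodes and both kinds. Note that $\sum\lambda rX\le U$.

We have $\eta_{2,i}=\theta_i\max\{\eta_{2,i},\delta/K\}$ and $1+n_i\ge\sum_jq_j\theta_j$. So the kind-2 tickets total at most the larger of $\delta/K$ and the largest active kind-2 rate. Let $\eta^{(k)}(t)$ be the largest active rate of kind $k$, or 0 if there is none. The total ticket probability satisfies
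$$\alpha(t)\le2\delta/K+\eta^{(1)}(t)+\eta^{(2)}(t)\le1/2.\tag{A1}$$
The lottery is therefore well defined. The process of pulses, lotteries and prices is independent of the marks and channels of the queued nodes.

**Step 1: Waiting in a stack.** A stacked pulse has $K\eta\ge\delta$, so it is on top for at most $3K\eta G/\delta$ slots. Call this bound its demand.

Fix a pulse and condition on the history at its launch. Reveal $G$ at launch for it and for every pulse later pushed above it. For kind 1 this is legitimate because each active slot ends the active phase with the same probability $p\eta_1$.

Given what has been revealed, each node launches in a slot with probability at most $\lambda$, and its $G$ is fresh. The expected demand pushed above the fixed pulse in a slot is therefore at most $3K\sum\lambda X/\delta\le1/2$.

Let $\Theta$ be the time until the fixed pulse has been on top for $m$ slots or has left. For any $n$, $\min\{\Theta,n\}$ is at most $m$ plus the demand pushed above it during these slots. The event $\{\Theta\ge t\}$ is determined before the $t$-th slot. Taking expectations and letting $n\to\infty$ gives
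$$\mathbb E[\Theta\mid\text{history},G]\le2m.\tag{A2}$$

**Step 2: Cost of the lottery nodes.** Background deliveries are i.i.d. with probability $b/s$ and are independent of the queries. The age $D^0$ that counts only these deliveries has mean at most $s/b$. A blind node thus costs at most $\bar qs/b$.

For a tracking node, consider a burst starting at $t_0$. Let $D^2(t)$ be the minimum of $t-t_0$ and the time since the last kind-2 delivery. During the burst,
$$D(t)\le D^0(t_0)\mathbf 1\{\text{the new kind-1 pulse has not delivered before }t\}+D^2(t).$$
By (A2) with $m=G$, the first term costs at most $2\lambda s^2/(b\eta_1)$ per slot.

The process $n_i$ is stationary and independent of $q_i$, with $\mathbb En_i\le K\sum\lambda X/\delta\le1$. Hölder's inequality gives
$$\Pr(D^2(t)>m\mid q_i)\le\mathbb E\prod_{t'=t-m}^{t-1}\Bigl(1-\frac{p\eta_2}{1+n_i(t')}\Bigr)\le\mathbb E\Bigl(1-\frac{p\eta_2}{1+n_i}\Bigr)^m.$$
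Summing over $m\ge0$ bounds the conditional mean of $D^2(t)$ by $2s/\eta_2$. Every lottery node therefore costs at most $2u$.

**Step 3: Effect of the pulses.** If a pulse has price $r>R$, then $H(r/2)>0$. Hence $\delta(0,r)\le2\delta(0,r/2)<2K\eta$. Such a pulse is active or on top for at most $5K\eta G/\delta(0,r)$ slots. It follows that
$$\operatorname{avg}\,r(t)\delta(0,r(t))\le R\delta+5K\sum\lambda rX\lesssim U.\tag{A3}$$

Fix $z\ge0$. Call a pulse *heavy* if $\delta(z,r)<K\eta$. Heavy pulses are stacked. Let $F(z,t)$ be the sum of $\eta G$ over heavy pulses launched before $t$ that have had fewer than $\lceil K\eta G/\delta(z,r)\rceil$ recovery slots before $t$. For every interval $I$ ending at slot $t-1$,
$$\sum_{t'\in I}\alpha(t')\le\frac6K\sum_{t'\in I}\delta(z,r(t'))+F(z,t).\tag{A4}$$

To see this, use (A1). An active pulse that is not heavy has rate at most $\delta(z,r(t'))/K$. A heavy pulse contributes at most $\eta G$ in total. If it is active in $I$ but is not counted in $F(z,t)$, then the specified recovery slots lie in $I$. The sum of $\delta(z,r(t'))/K$ over them is at least $\eta G$. Each slot is a recovery slot of at most two pulses, which proves (A4).

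A heavy pulse leaves $F$ after at most $3K\eta G/\delta(z,r)$ slots on top. By (A2) and (8),
$$\int_0^\infty\operatorname{avg}F(z,t)\,dz\le12K\sum\lambda XH(r)\lesssim U.\tag{A5}$$

**Step 4: A fluid queue.** Keep $z$ fixed and put
$$\mathcal Q_z=\{i\in\mathcal Q:z\rho_i<1\},\qquad\sigma^2=\sum_{i\in\mathcal Q_z}\rho_is_i,\qquad\beta=\delta(z)/K.$$
Assume $\mathcal Q_z\ne\emptyset$, since otherwise no job has priority above $z$. Give each trigger and job of node $i$ the *work* $s_i$. Jobs of priority above $z$ come exactly from triggers in $\mathcal Q_z$ whose gap exceeds
$$y_i(t)=\max\{zs_i,\ \min\{L_i,r(t)s_i/B_i\}\}\in[1,L_i].$$
Let $\mathrm{In}_t$ be their work arriving in slot $t$. Define
$$\hat Q_1=0,\qquad\hat Q_{t+1}=(\hat Q_t+\mathrm{In}_t-m_t)^+,\qquad m_t=M-\alpha(t)-\beta.$$

In this step, condition on the entire process of pulses and lotteries. For an interval $I$, let $A(I)$ be the work of all triggers of $\mathcal Q_z$ in $I$. Let $A^-(I)$ be the work of those with gap at most $y_i(t)$. Put
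$$\Sigma(I)=A^-(I)+|I|\bigl((M-\rho(\mathcal C))^++\rho(\mathcal C\setminus\mathcal Q_z)\bigr),\qquad\mu(I)=\mathbb E\Sigma(I).$$
A trigger has gap at most $y=y_i(t)$ with probability at least
$$1-(1-\lambda)^{\lfloor y\rfloor}\ge\lambda y/4\ge\min\{1,x_i(z,r(t))\}/8.$$
Thus $\mu(I)\ge\frac18\sum_{t'\in I}\delta(z,r(t'))$. Admissibility, (A4) and $9/K\le1/32$ now give, for $I$ ending at $t-1$,
$$\sum_{t'\in I}(\mathrm{In}_{t'}-m_{t'})\le\bigl[A(I)-(\rho(\mathcal Q_z)+\beta)|I|\bigr]+\bigl[\mu(I)/4-\Sigma(I)\bigr]+F(z,t).\tag{A6}$$
The maximum of the left side over such intervals, including the empty one, is $\hat Q_t$.

Kingman's inequality [17] states that a random walk with i.i.d. steps of mean $-\beta$ and variance at most $\sigma^2$ has expected maximum at most $\sigma^2/(2\beta)$. This bounds the first bracket.

For the second bracket, $A^-(I)$ is nondecreasing in the independent trigger indicators. Adding a trigger in $I$ raises it by at most $2s$. A trigger before $I$ affects only the first trigger of that node in $I$, and only if it occurs within $L$ slots of $I$.

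Expose the indicators in time order. Each Doob martingale increment has the form $d(\xi-\lambda)$, with $\xi$ Bernoulli and $d\ge0$ already determined. Inside $I$ we have $d\le2s$. For the at most $L$ relevant earlier slots, $d\le s\min\{1,\lambda|I|\}$. Hence $\sum\lambda d^2\le5\sigma^2|I|$.

Since $\mathbb Ee^{-\theta d(\xi-\lambda)}\le e^{\lambda\theta^2d^2/2}$ for $\theta\ge0$, and $|I|\le8\mu(I)/\delta(z)$, Chernoff's bound gives
$$\Pr(\Sigma(I)\le\mu(I)/2)\le\exp\Bigl(-\frac{\mu(I)\delta(z)}{320\sigma^2}\Bigr).$$
Group the intervals ending at $t-1$ according to $\mu(I)\in[2^k,2^{k+1})$, $k\in\mathbb Z$. If the shortest interval in a group has $\Sigma>\mu/2$, then the second bracket is negative throughout the group. Its expected maximum is therefore at most
$$\sum_{k\in\mathbb Z}2^k\exp\bigl(-2^k\delta(z)/(320\sigma^2)\bigr)\lesssim\sigma^2/\delta(z).$$
Removing the conditioning,
$$\mathbb E\hat Q_t\lesssim\sigma^2/\delta(z)+\mathbb EF(z,t).\tag{A7}$$

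**Step 5: The actual queue.** Consider only jobs of priority above $z$. Let $Q_t$ be their work before the arrivals of slot $t$. Let $O_t$ be the work removed in that slot, and $\Lambda_t$ the work of the selected jobs. Then $Z_t=(Q_t-\hat Q_t)^+$ satisfies
$$Z_{t+1}\le(Z_t+m_t-O_t)^+.$$
Condition on the history just before the lottery of slot $t$. Cauchy–Schwarz gives $\mathbb EO_t^2\le M\,\mathbb E\Lambda_t$. There are three cases.

- If at least $M$ jobs are present, then $\mathbb EO_t=M-\alpha(t)=m_t+\beta$.
- If between 1 and $M-1$ are present, then all are selected and $Z_t\le\Lambda_t$.
- If none is present, then $Z_t=Z_{t+1}=0$.

In the first two cases $\mathbb E\Lambda_t\ge1/2$. Expanding the square gives, in all cases,
$$\mathbb EZ_{t+1}^2-Z_t^2\le-2\beta Z_t+6M^2\,\mathbb E\Lambda_t.$$
A job is selected at most $s$ times in expectation, so $\operatorname{avg}\Lambda_t\le\sigma^2$. Summing over $t$ gives $\operatorname{avg}Z_t\le3M^2\sigma^2/\beta$. Also $\mathbb E\,\mathrm{In}_t\le\sigma^2\lesssim\sigma^2/\delta(z)$ by (6).

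Now integrate $Q_t+\mathrm{In}_t$ over $z$. A job contributes $\min\{g,L\}$, and $\int\sigma^2/\delta(z)\,dz=\sum_{i\in\mathcal Q}\rho_i\Phi_i$. By (A5) and (A7),
$$\operatorname{avg}\sum_{\text{jobs present}}\min\{g,L\}\lesssim U.\tag{A8}$$

**Step 6: Cost of the queued nodes.** Let a queued node have triggers $t_1<t_2<\cdots$ with gaps $g_l$. At a query in $[t_k,t_{k+1})$,
$$D(t)\le(t-t_k)+\sum_{l\le k}g_l\mathbf 1\{\text{no delivery in }[t_l,t-1]\}.$$
Call a trigger *long* if its gap exceeds $L$. Long triggers are never skipped. For a long trigger, let $g^*$ be the time since the previous long trigger, or since slot 0. Then
$$D(t)\le(t-t_k)+\sum_{\substack{\text{skipped since the}\\\text{last long trigger}}}g+\sum_{\substack{\text{non-long jobs}\\\text{present}}}g+\sum_{\substack{\text{long jobs}\\\text{present}}}g^*.\tag{A9}$$

The first term costs at most $\lambda B^2$ per slot.

A gap is long with probability at least $1/4$. By Wald's identity, a skipped trigger is followed by at most $4B$ queries in expectation before the next long trigger. With $y=\min\{L,r(t)s/B\}$, slot $t$ therefore contributes at most
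$$\lambda\cdot\lambda y\cdot y\cdot4B\le4r(t)\rho\min\{1,x(0,r(t))\}$$
to the total cost of the second term. Summed over nodes, this is bounded by (A3).

The third term is bounded by (A8).

For the fourth, a long job outranks all earlier jobs of its node. Its removal time depends only on higher-ranked jobs, the lottery and the channel outcomes, which we may draw in advance for every node and slot. Given its arrival slot, its removal time is thus independent of $g^*$. Its own gap has conditional mean at most $2L$. Looking backward, the preceding non-long gaps number at most four in expectation. So $g^*$ has conditional mean at most $6L$, and (A8) bounds this term too.

Together with Step 2, this proves $J^\pi\lesssim U$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* The age $D(t)$ is determined before $q(t)$, so
$$\mathbb E[D(t)q(t)]\ge\min\{\lambda,1-\gamma\}\,\mathbb ED(t).\tag{B1}$$
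Hence the time-averaged state-action laws under $\pi$ are tight on a countable space. Any limit point satisfies the balance equations and, by Fatou's lemma, has cost at most $J^\pi$. Its conditional action probabilities define the required policy. ∎

*Lemma 2.* (a) For bursty nodes this is the definition. By (11), $\Pr(D>\tau/4)\ge3/4$. If $\bar q>1/2$, this gives $c\ge\tau/16$. If $\bar q\le1/2$ and $B<2$, it gives
$$c\ge\lambda\,\mathbb E[D(t)\mathbf 1\{q(t-1)=0\}]\ge\lambda\tau/16\ge\bar q\tau/32.$$

(b) Under $\Pr_j$, the cost of the episode starting at 0 has mean $c/\lambda=B\Delta$. With probability at least $1-\frac18-\frac1{32}-\frac1{16}>\frac34$, all of the following hold:

- The episode is longer than $B/8$.
- $D(0)>\tau/32$.
- The episode costs at most $16B\Delta$.

Work on this event. Every slot of the episode up to and including the first delivery costs more than $\tau/32$. There are therefore fewer than $\ell$ such slots. Since $\ell<B/8$, a delivery occurs in the first $\ell$ slots. In particular $\ell\ge1$.

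Suppose the first $m=\lfloor B/8\rfloor\ge B/16$ slots contain $k\ge1$ deliveries. Their ages sum to at least $m^2/(2(k+1))\ge B^2/(2^{10}k)$. Hence $k\ge\kappa$.

A slot produces a delivery with probability at most $1/s$, which gives $s\le4\ell/3$ and $\kappa s\le B/6$. Counting deliveries inside episodes gives $a/s\ge3\lambda\kappa/4$.

(c) Here $\lambda\tau=\rho/a\ge K^{-4}$. If the node is not reactive, (a) gives $B\lesssim c$, and $s+\lambda B^2\le2B$. If it is reactive, then $c=2^{-9}\lambda\tau\ell\gtrsim s$. Also $c=\lambda B\Delta\ge2^{-14}\lambda B^2/\kappa$, with $\kappa\le4K^4/3$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3.* Put $y=s(z+r/B)$, so that $x=x(z,r)=\lambda y$. Call a trigger in slot $t$ *young* if $D(t)\le y$. The episode of any other trigger in the window has one of three properties:

- It contains a delivery in the window.
- It ends in the window with age above $y$, so that $f(t)\ge rs$ in its last slot.
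- It contains slot $T-1$ with age above $y$, so that $w(z,T-1)=s$.

Episodes are disjoint, and (12) is trivial when $S\ge\nu$. So (12) holds with $e$ equal to $s\mathbf 1\{S<\nu\}$ times the number of young triggers. In particular $e\le s\nu$.

Young triggers with no earlier delivery in the window number at most $\nu\mathbf 1\{D(0)\le y\}$. By independence and (11), this has mean at most $\mathbb E[\nu]\,xa/\rho$.

Any other young trigger counted in $e$ occurs in a slot $t\ge1$. For some $k\ge1$, the $k$-th delivery of the window then lies in $[t-y,t-1]$. Call this event $E_{k,t}$. Since $k\le S<\nu$, there are at least $k$ triggers in slots other than $t$. These two conditions are jointly independent of the mark in slot $t$. The expected number of such triggers is thus at most
$$\sum_{k,t}\lambda\Pr(E_{k,t},\ \nu\ge k)\le\lambda y\sum_{k\ge1}\Pr(\nu\ge k)=x\,\mathbb E\nu.$$
This proves (13). The argument is unchanged under $\Pr_j$. ∎

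*Lemma 4.* Apply Lemma 3 with $z=0$ and $r=\theta R$. Take expectations, divide by $T$ and let $T\to\infty$. For $i\in\mathcal C$ this gives
$$(\rho_i-a_i)^+\le\frac{c_i}{\theta R}+2\theta\rho_ix_i(0,R).$$
Hence $d:=\sum_{i\in\mathcal C}(\rho_i-a_i)^+\le J/(\theta R)+2\theta\delta$. Since $\sum_ia_i\le M$,
$$\rho(\mathcal C)\le M+d,\qquad\sum_{i\notin\mathcal C}a_i+\sum_{i\in\mathcal C}(a_i-\rho_i)^+\le\delta+d.\tag{C1}$$
For good $R$, the choice $\theta=\sqrt\varepsilon$ gives $d\le3\sqrt\varepsilon\,\delta$. This proves (a).

For (b), write $\mathcal C_R$ and $\delta_R$. If $R\le1$ or $R>\max_iB_i/\rho_i$, then $\mathcal C_R=\emptyset$ and $\delta_R=M$. So no price below $\min\{1,J/M\}$ is good, and every price above both $\max_iB_i/\rho_i$ and $J/\varepsilon$ is good.

Let $R$ be the least good power of two and put $R'=R/2$. Then $R'\delta_{R'}<J/\varepsilon$. Definition (5) gives
$$\delta_R\le2\delta_{R'}+\rho(\mathcal C_{R'}\setminus\mathcal C_R)+\rho(\mathcal C_R\setminus\mathcal C_{R'}).$$
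Nodes in the first difference have $x(0,R')>K^{-5}/2$, so their total $\rho$ is at most $2K^5\delta_{R'}$.

Nodes in the second have $R'\rho<s+\lambda B^2$. By Lemma 2(c), each satisfies $\rho<a/K^4$ or $R'\rho\lesssim c$. Using (C1) at price $R'$ with $\theta=1$, their total $\rho$ is $\lesssim\delta_{R'}+J/R'$. Thus $R\delta_R\lesssim J/\varepsilon$. ∎

## Appendix D: Proof of Proposition 2

Let $\mathcal G$ be generated by all queries and marks at all times. Define the stationary processes
$$V(z,t)=\sum_{i\in\mathcal C}\mathbb E[w_i(z,t)\mid\mathcal G],\qquad f(t)=\sum_{i\in\mathcal C}\mathbb E[f_i(t)\mid\mathcal G].$$
They satisfy $\int_0^\infty\mathbb EV(z,0)\,dz\le J$ and $\mathbb Ef(0)\le J$. Put
$$\Xi(z,r,T)=V(z,T-1)+\frac1r\sum_{t=0}^{T-1}f(t).$$
For $\mathcal A\subseteq\mathcal C$, Lemma 3 gives
$$\Xi\ge\sum_{i\in\mathcal A}s_i\nu_i-\sum_{i\in\mathcal A}s_i\mathbb E[S_i\mid\mathcal G]-\bar e,\qquad\bar e=\sum_{i\in\mathcal A}\mathbb E[e_i\mid\mathcal G].\tag{D1}$$
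The channels are independent of $\mathcal G$. Hence $s_i\mathbb E[S_i\mid\mathcal G]$ is the conditional mean number of transmissions of node $i$, and
$$\sum_{i=1}^Ns_i\mathbb E[S_i\mid\mathcal G]\le MT\le(\rho(\mathcal C)+\delta)T.\tag{D2}$$
Finally, for $r\ge R$, (14) implies
$$\sum_{i\in\mathcal C}\rho_i\min\{1,x_i(1+a_i/\rho_i)\}\le\sum_{i\in\mathcal C}\min\{1,x_i\}\bigl(2\rho_i+(a_i-\rho_i)^+\bigr)\le4\delta(z,r).\tag{D3}$$

**Step 1: Ordinary fluctuations.** Put $A=\sum_{i\in\mathcal C}s_i\nu_i$ and $\phi(w)=\sum_{i\in\mathcal C}\rho_i\min\{s_i,w\}$. Let $\omega=\omega(z)$ be the largest $w\ge0$ with $\phi(w)\ge K\delta(z)w$. Equality holds at $\omega$. We claim that
$$\omega(z)\lesssim\mathbb EV(z,0).\tag{D4}$$

Assume $\omega>0$. Since $\phi$ is linear on $[0,1]$, we have $\omega\ge1$. Take $w=2M\omega$ and $T=\lceil w^2/\phi(w)\rceil$. By (6), $\phi(w)\le2Mw\le w^2$. Therefore
$$1\le T\phi(w)/w^2\le2,\qquad\delta(z)T\le2w^2\delta(z)/\phi(\omega)=4Mw/K.$$

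Let $\xi$ be Bernoulli with mean $\lambda\le1/2$. The derivative of $\log\mathbb Ee^{y(\lambda-\xi)}$ lies between $\lambda(1-e^{-y})/2$ and $\lambda(1-e^{-y})$ for $y\ge0$. So this logarithm lies between $\lambda\min\{y,y^2\}/6$ and $\lambda\min\{y,y^2\}$.

It follows that $\zeta=(\mathbb EA-A)/w$ satisfies $\mathbb Ee^\zeta\ge e^{1/6}$ and $\mathbb Ee^{3\zeta}\le e^{18}$. By Cauchy–Schwarz,
$$1/6\le\mathbb E[e^\zeta-1]\le\mathbb E[\zeta^+e^\zeta]\le(\mathbb E\zeta^+)^{1/2}(\mathbb Ee^{3\zeta})^{1/2}.$$
Thus $\mathbb E(A-\mathbb EA)^+=w\,\mathbb E\zeta^+\ge c_0w$ for an absolute $c_0>0$.

Use (D1)–(D3) with $\mathcal A=\mathcal C$ and $r=R$. Since $\Xi\ge0$, we get $\mathbb E\Xi\ge c_0w-5\delta(z)T$. Since $R$ is good, $\mathbb E\Xi\le\mathbb EV(z,0)+\delta T$. Hence $\mathbb EV(z,0)\ge(c_0-24M/K)w$, which proves (D4) for large $C_0$.

**Step 2: A packing inequality.** Let $g(t)\ge0$ be jointly stationary with the marks. Suppose that distinct bursty nodes $j$ have integers $T_j\ge1$ and numbers $m_j\ge0$ with $\Pr_j(\sum_{t=0}^{T_j-1}g(t)\ge m_j)\ge1/16$. Then
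$$\mathbb Eg(0)\ge2^{-11}\,\frac{\sum_j\lambda_jm_j}{1+\sum_j\lambda_jT_j}.\tag{D5}$$

The proof is a covering argument of Vitali type. Attach a window of $T_j$ slots to each trigger of $j$. Retain each window independently with probability $\theta=1/(64(1+\sum_j\lambda_jT_j))$. Choose a retained window if it meets no other retained window of at least its length. The chosen windows are disjoint.

A retained window fails to be chosen with probability at most $2\theta\sum_j\lambda_jT_j\le1/32$. So chosen windows of node $j$ on which $g$ sums to at least $m_j$ occur at rate at least $\theta\lambda_j/32$. This proves (D5).

**Step 3: One trigger leaves a backlog or a loss.** We treat both parts together. In part (a), let $\mathcal J$ be the set of nodes in the sum, with $Y_j=s_j$, $\ell_j=1$ and $r_j=R$. In that part, also intersect $\mathcal Z_j$ with $[0,1/(K^5\rho_j)]$. Discard nodes with $\mathcal Z_j=\emptyset$. Put
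$$T_j(z)=\frac{Y_j}{K^2\delta(z,r_j)},$$
so that $T_j(z)\ge2\ell_j$ on $\mathcal Z_j$.

We claim that if $z\in\mathcal Z_j$, $Y_j>\omega(z)$, and $T$ is an integer in $[T_j(z)/2,T_j(z)]$, then
$$\Pr\nolimits_j\bigl(\Xi(z,r_j,T)\ge Y_j/4\bigr)\ge1/4.\tag{D6}$$

Write $Y=Y_j$. Since $Y>\omega(z)$, we have $\phi(Y)\le K\delta(z)Y$. Bound the part of $A$ with $s_i\le Y$ by its standard deviation and the rest by its mean. This gives
$$\mathbb E(\mathbb EA-A)^+\le\sqrt{T\phi(Y)}+T\phi(Y)/Y\le2Y/\sqrt K.\tag{D7}$$
The same bound holds for any sub-sum of the independent terms of $A$.

In part (a), apply (D1) and (D2) with $\mathcal A=\mathcal C$. The conditioned trigger contributes $Y$. The remaining terms of $A$ keep their original law and have mean $\rho(\mathcal C)T-\lambda_jY$. Moreover $\lambda_j\le K^{-10}$ and $x_j(z,R)(1+a_j/\rho_j)\le4/K$. By (13), (D3) and (D7), $\Xi\ge Y-\mathrm{err}$, where $\mathrm{err}\ge0$ and
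$$\mathbb E_j\,\mathrm{err}\le2Y/\sqrt K+\lambda_jY+5\delta(z)T+4Y/K\le Y/16.$$

In part (b), use $\mathcal A=\mathcal C\setminus\{j\}$ and keep the term of node $j$ in (D2). Since $\rho_j\le\delta$, we obtain $\Xi\ge s_j\mathbb E[S_j\mid\mathcal G]-\mathrm{err}$, where
$$\mathbb E_j\,\mathrm{err}\le2Y/\sqrt K+6\delta(z,r_j)T\le Y/16.$$
As $T\ge\ell_j$, the variable $\Pr(s_jS_j\ge Y\mid\mathcal G)$ has $\Pr_j$-mean at least $3/4$. It is therefore at least $1/2$ with probability at least $1/2$, and on that event $s_j\mathbb E[S_j\mid\mathcal G]\ge Y/2$.

In both parts, Markov's inequality applied to $\mathrm{err}$ proves (D6).

**Step 4: Summation.** Let $T_j^0=\lfloor Y_j/(K^2\delta)\rfloor$. Let $\mathcal F$ consist of those $j\in\mathcal J$ with
$$\Pr\nolimits_j\Bigl(\sum_{t=0}^{T_j^0-1}f(t)\ge r_jY_j/8\Bigr)\ge1/8.$$
By (D5),
$$\sum_{j\in\mathcal F}\lambda_jY_jr_j\lesssim J\Bigl(1+\sum_{j\in\mathcal F}\lambda_jY_j/\delta\Bigr).$$
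If $\sum_{j\in\mathcal F}\lambda_jY_j>\delta$, this gives $R\delta\lesssim J$, contradicting goodness for large $C_1$. Hence
$$\sum_{j\in\mathcal F}\lambda_jY_jr_j\lesssim J.\tag{D8}$$

Now fix $z$. In both parts,
$$\sum_{j:\,Y_j>\omega}\lambda_jY_j\le K\delta(z),\qquad\sum_{j:\,Y_j\le\omega}\lambda_jY_j^2\le K\delta(z)\omega.\tag{D9}$$
In part (b) this follows from the hypothesis. In part (a) it follows from $\phi(\omega)=K\delta(z)\omega$ if $\omega>0$, and from $\phi(1)<K\delta(z)$ if $\omega=0$.

Take $j\notin\mathcal F$ with $z\in\mathcal Z_j$ and $Y_j>\omega$. By (D6), $\Pr_j(V(z,T-1)\ge Y_j/8)\ge1/8$ for each integer $T\in[T_j(z)/2,T_j(z)]$. There are at least $T_j(z)/4$ such integers. With probability at least $1/16$, the inequality holds for at least a fraction $1/16$ of them.

So (D5) applies to $V(z,\cdot)$, with windows $\lfloor T_j(z)\rfloor$ and $m_j=Y_jT_j(z)/512$. Its denominator is at most 2 by (D9). The nodes with $Y_j\le\omega$ are covered by (D4) and (D9). Together,
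$$\sum_{j\notin\mathcal F:\ z\in\mathcal Z_j}\frac{\lambda_jY_j^2}{\delta(z,r_j)}\lesssim\mathbb EV(z,0).$$
Integrating over $z$ and adding (D8) proves (15) in both parts.

It remains to deduce (a). Since $\delta(z)$ is nondecreasing, restricting the integral in (7) to $z\le1/(K^5\rho_j)$ loses at most a factor $K^5$. At levels in this range outside $\mathcal Z_j$ we have $s_j/\delta(z)<2K^2$. After multiplication by $\rho_j$, these levels contribute at most 1. Finally $1\le s_j\lesssim c_j$ by Lemma 2(c). ∎

## Appendix E: Proof of Proposition 3

Take a stationary process from Lemma 1 with $J\le2J^*$, and take $R$ from Lemma 4(b). We first construct a reference plan from the statistics of this process.

**Queued nodes.** By (14), critical nodes with $a>K^4\rho$ have total $\rho$ at most $3\delta/K^4$. Proposition 2(a) and goodness then give, for large $C_1$,
$$\sum_{i\in\mathcal C}\rho_i\min\{R,\Phi_i\}\le4R\delta/K^4.$$
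Together with (14), this yields
$$\sum_{i\in\mathcal Q}\rho_i\Phi_i\le R\delta,\qquad\rho(\mathcal C\setminus\mathcal Q)\le4\delta/K^4,\qquad\sum_{i\notin\mathcal Q}a_i\le3\delta.\tag{E1}$$
Also $\sum_{i\in\mathcal Q}\lambda_iB_i^2\lesssim R\delta$. Indeed, use Lemma 2(c) when $a\le K^4\rho$, and $\lambda B^2\le R\rho$ otherwise.

**Lottery nodes.** Give each lottery node the rate $b=a/K^4$. All rates in this proof are rounded down to the grid of Algorithm 1. There are three cases.

1. If the node is not reactive, use blind mode. Then $u\lesssim\bar q\tau\lesssim c$.
2. If it is reactive and $R\rho>B/K^5$, use blind mode. Since $\rho\le4a/3$, we have $u\lesssim\bar q\tau\lesssim B\lesssim Ra$.
3. Otherwise, use tracking mode with
$$\eta_1=\max\Bigl\{\frac\delta K,\frac s{K^4\ell}\Bigr\},\qquad\eta_2=\frac{\kappa s}{K^4B}.$$

By Lemma 2(b), the rates in case 3 lie in the allowed ranges. They satisfy
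$$\frac{\lambda s^2}{b\eta_1}\lesssim\lambda\tau\ell\lesssim c,\qquad\frac{\bar qs}{\eta_2}\lesssim\frac{\bar qB}\kappa\lesssim c,\qquad X_2\le\frac{2\kappa s}{K^4}.$$

A node in case 3 is either critical or has $R\rho<s+\lambda B^2$. In the latter case Lemma 2(c) gives $\rho<a/K^4$ or $R\rho\lesssim c$. By (E1) and goodness, the nodes in case 3 have total $\rho$ at most $8\delta/K^4$. They also satisfy $\sum\kappa\rho\le4\delta$. Therefore
$$\sum_{i\notin\mathcal Q}v_i\le20\delta/K^4.\tag{E2}$$

**Pulse prices.** Pulses of price $R$ contribute at most $R\delta$ to $\sum\lambda rX$. For the others, apply Proposition 2(b) once for each kind $k$, with price $r_k/2$ and
$$(Y_j,\ell_j)=(s,\ell)\ \text{ for }k=1,\qquad(Y_j,\ell_j)=(\kappa s,B/8)\ \text{ for }k=2.$$
Its hypotheses follow from Lemma 2(b) and the bounds just proved.

Minimality of $r_k$ gives $H_k(r_k/2)>r_k/2$. In particular $K\eta_k>\delta$, so for kind 1 we have $\eta_1\le s/(K^4\ell)$. For both kinds, $X_k\le Y_j$ and $K\eta_k\le Y_j/(2K^2\ell_j)$. Hence the minimum in (15) equals $r_k/2$, and these pulses contribute $\lesssim J$.

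The reference plan thus has $\sum u_i\lesssim R\delta$.

**The computed plan.** By (E2), for large $C_1$ the reference plan satisfies
$$\sum_{i\notin\mathcal Q}\Bigl(u_i+\frac R\varepsilon v_i\Bigr)\le\frac{R\delta}{\varepsilon K^2}.$$
The options chosen by Algorithm 1 at this $R$ satisfy the same inequality. They therefore form a feasible plan with $U\lesssim R\delta/\varepsilon\lesssim J^*/\varepsilon^2$.

It remains to check the search range. Scheduling one uniformly random node shows that $\sum_i\bar q_i\le J\le2N\sum_is_i$. The proof of Lemma 4 then bounds $|\log R|$ by a polynomial in the input length. By (11) and (B1), $a_i\ge\min\{\lambda_i,1-\gamma_i\}/(4J)$. Also $\eta_2\ge s/(2K^4B)$, and $\delta$ is a positive rational of polynomial length. So all the exponents needed are at most $P$ in absolute value. ∎

## Appendix F: Proof of Theorem 2

In this appendix, $c$ and the constants in $O(\cdot)$ may depend on $M$.

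**Part (a).** Let $n$ be large and $N=n^3+n^2$. All nodes have $L=K^3n^3$, and $\gamma=1/B-1/L$. There are two types:

- $n^2$ *slow* nodes, with $s=n$ and $B=n^2$.
- $n^3$ *fast* nodes, with $s=1$ and $B=n/K^5$.

*The optimum.* Take $R=1$, so that $\mathcal C=\emptyset$ and $\delta(z,r)=M$. Put every node in tracking mode with $b=\rho$, $\eta_1=M/K$ and $\eta_2=s/B$. The total load is at most $4\sum_i\rho_i=8/K^3$, so the plan is feasible. All prices equal 1, and $u=O(s+\lambda B^2)$. Proposition 1 gives $J^*=O(n^3)$.

*The indices.* Run two copies of the truncated single-node system with different initial ages and the same queries, actions and channel outcomes. They merge within $D_m$ slots. Telescoping (2) shows that the difference of their $h$-values is at most the expected difference of their total costs if the actions are optimal for the younger copy. It is at least that amount if the actions are optimal for the older copy. In particular, $h$ is nondecreasing in the age.

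Consequently, at charge $W(D,q)$ and in query state $q$, transmitting is optimal at all ages at least $D$, and idling is optimal at all ages at most $D$.

For a fast node, compare ages $D^+$ and 1, following the younger copy. It has a delivery no later than the first slot in which its age is at least $D$ and its query state is $q$. The expected number of queries up to then is at most $(B+\bar qD)+2B$. Thus
$$W(D,q)\le D(3B+\bar qD).$$

For a slow node and $4B\le D\le D_m$, take the charge $W(D,1)$. Idling is optimal in state $(\lfloor D/2\rfloor,1)$. Compare ages $\lfloor D/2\rfloor+1$ and 1, following the older copy. With probability $(1-\gamma)^B\ge1/4$, the next $B$ slots are all queries, and this copy idles throughout. Thus
$$W(D,1)\ge p\lfloor D/2\rfloor B/4\ge Dn/12.$$

Put $d=n^3/(8M)$. A queried slow node of age above $d$ has index at least $n^4/(96M)$. A fast node of age at most $20L$ has index at most $460n^4/K^2$, which is smaller.

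*The Whittle policy.* If its cost is infinite we are done. Otherwise, take the stationary process of Lemma 1, which also always schedules nodes of largest index. We show that its cost satisfies $J\ge cn^4$. For the rest of part (a), $B$ and $\bar q$ refer to fast nodes. We may assume $J\le10^{-4}n^3B$.

By (11), the expected number of slow nodes of age at most $d$ in slot 0 is at most $dM/n=n^2/8$. At most $dM=n^3/8$ fast nodes have age at most $d$.

If a fast node has age above $19L$, its age exceeded $L$ throughout the previous $18L$ slots. Those slots contain at least $B/16$ queries, except with probability at most $e^{-17}+1/16$. By Markov's inequality,
$$\Pr(D_i(0)>19L)\le e^{-17}+1/16+288c_i/B.$$
The expected number of such fast nodes is therefore at most $n^3/8$.

So with probability at least $1/2$, slot 0 has at least $n^2/2$ slow nodes of age above $d$, and at least $3n^3/8$ fast nodes with age in $(d,19L]$. Condition on this event, which depends only on earlier slots.

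Each of these slow nodes independently has probability at least $n/(2L)$ of starting an episode in $[0,n)$ that lasts through slot $n-1$. With probability at least $c$, at least $M$ of them do so. Whatever the marks, the probability that no slow node has a delivery in $n$ consecutive slots is at least $(1-1/n)^{Mn}\ge4^{-M}$. At most $Mn$ fast nodes are served in that time.

Thus, with probability at least $c$, the following holds at the start of slot $n$. There are $M$ slow nodes of age above $d$ that were queried in slot $n-1$, and $n^3/4$ fast nodes with age in $(d,19L+n]$.

Condition on this history and on the future marks of the fast nodes. With probability at least $c$, these $M$ slow nodes stay queried and no slow node has a delivery during $[n,2n)$. They then outrank all the specified fast nodes throughout that period, so none of those is served.

From either initial query state, a fast node has at least $\bar q(n-B)\ge\bar qn/2$ queries in $n$ slots in expectation. Hence
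$$nJ\ge c\cdot d\cdot\frac{n^3}4\cdot\frac{\bar qn}2.$$
Since $\bar q=K^{-8}n^{-2}$, this gives $J\ge cn^4$. The ratio to $J^*$ is $\Omega(n)=\Omega(N^{1/3})$.

**Part (b).** Give every node $p=1$, $L=N/M$ and $B=\sqrt L$. Transmitting exactly at triggers uses $M$ channels on average and costs at most $\lambda(L+B^2)=2$ per node. So $J^{\rm rel}\le2N$.

Take $R=L^{7/5}$. For large $N$, all nodes are critical and
$$\delta(z)=M\min\{1,\ z/L+L^{-1/10}\},\qquad R\delta=ML^{13/10},\qquad\min\{R,\Phi_i\}\ge\frac{L\ln L}{10M}.$$
Consider any stationary process from Lemma 1. If $R$ is not good, then $J>\varepsilon ML^{13/10}$. If $R$ is good, Proposition 2(a) applies. Since $\sum_ia_i\le M$, the nodes with $a_i\le K^4\rho_i$ have total $\rho$ at least $M/2$, and so $J\ge cL\ln L$. In both cases $J\ge cN\log N$, which proves (b). ∎
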